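\documentclass{llncs}

\usepackage{amsmath, amssymb, booktabs}

\newcommand{\defin}[1]{\textbf{#1}}
\newcommand{\val}[1]{[\![ #1 ]\!]}
\newcommand{\dia}[1]{\langle #1 \rangle}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\intr}{\mathit{int}}
\newcommand{\SPDL}{\mathsf{SPDL}_{0}}
\newcommand{\LPDL}{\mathcal{L}_{PDL}}
\newcommand{\RR}{\mathbb{R}}
\renewcommand{\phi}{\varphi}

\title{Topological Completeness of Basic and Sequential Serial PDL: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
This paper gives a short proof of Bjorndahl's theorem that serial propositional dynamic logic (PDL), in a countable language without program operations and with the usual duality axiom, is sound and complete for dynamic topological models. The original argument invokes relational completeness and then converts a relational model into a space of infinite execution networks. We show that a cardinality observation can replace the networks: take one copy of the real line for each maximal consistent set, and let a program map each copy onto the union of its successors by an arbitrary surjection. One induction on formulas then suffices, and no modal completeness theorem is assumed. The same construction gives completeness for open models when programs are terms built by sequencing and sequencing is interpreted as composition.
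\end{abstract}

\section{Introduction}

\emph{Dynamic topological models} describe programs as functions on a space whose open sets stand for possible observations. Adapting the framework of Kremer and Mints \cite{KM05}, Bjorndahl \cite{Bj18} uses them to interpret \emph{propositional dynamic logic} (PDL): $\dia{\pi}\phi$ holds when no observation made beforehand excludes that running $\pi$ leads to $\phi$. His main theorem says that this interpretation validates exactly the theorems of basic serial PDL, and a companion theorem adds sequencing \cite[Theorems 2 and 3]{Bj18}.\footnote{All references and comparisons are to the arXiv text of \cite{Bj18}, which contains the only earlier proof known to us. Its appendix also axiomatizes a different language, with a knowledge modality; that result is not treated here.}

How much structure does a countermodel need? Since programs are functions, each state must settle the outcome of every sequence of programs. The proof in \cite{Bj18} therefore builds states that explicitly record all of these outcomes. But a formula of PDL cannot inspect such a record. All it detects about a function is the \textit{image of each open set}. We may thus prescribe the images and take any function that has them, and when the space is partitioned into sufficiently large cells, such a function exists for reasons of cardinality alone.

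This gives a direct proof of both theorems, whose only logical prerequisite is the propositional theory of maximal consistent sets. It also supplies a step missing from the argument for sequencing in \cite{Bj18}, namely that the countermodel interprets sequencing by composition.

Section \ref{sec:rev} recalls the semantics and the earlier proof, and identifies the ideas we borrow. Section \ref{sec:ax} proves the main theorem, Section \ref{sec:seq} adds sequencing, and Section \ref{sec:fut} closes with two questions. Appendix \ref{app} explains our conventions and recovers the model transformation of \cite{Bj18}; neither completeness proof depends on it.

\section{Review and Motivation} \label{sec:rev}

\subsection{Dynamic Topological Models}

Let $\textsc{prop}$ and $\Pi$ be nonempty countable sets of \emph{primitive propositions} and \emph{programs}. The formulas of $\LPDL$ are
$$\phi ::= p \mid \lnot\phi \mid \phi \land \psi \mid \dia{\pi}\phi \qquad (p \in \textsc{prop},\ \pi \in \Pi).$$
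We abbreviate $\lnot\dia{\pi}\lnot\phi$ by $[\pi]\phi$, and $\top$ is a fixed tautology.

A \defin{dynamic topological model} consists of a topological space $X$, a valuation $v: \textsc{prop} \to 2^{X}$, and a total function $f_{\pi}: X \to X$, not necessarily continuous, for each $\pi \in \Pi$. The model is \defin{open} if every $f_{\pi}$ sends open sets to open sets. For $A \subseteq X$, write
$$\dia{\pi}A = \cl(f_{\pi}^{-1}(A)),$$
where $\cl$ denotes closure. The set $\val{\phi}$ of points satisfying $\phi$ is defined by
$$\val{p} = v(p), \quad \val{\lnot\phi} = X \setminus \val{\phi}, \quad \val{\phi \land \psi} = \val{\phi} \cap \val{\psi}, \quad \val{\dia{\pi}\phi} = \dia{\pi}\val{\phi}.$$
Consequently $\val{[\pi]\phi} = \intr(f_{\pi}^{-1}(\val{\phi}))$, where $\intr$ denotes interior.

Say that two sets \emph{meet} if their intersection is nonempty. An open set meets the closure of a set exactly when it meets the set itself. So for every open $U$ and every $A \subseteq X$,
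\begin{equation} \label{eq:meet}
U \text{ meets } \dia{\pi}A \quad\text{iff}\quad f_{\pi}(U) \text{ meets } A.
\end{equation}
This is the sense in which the language detects only images of open sets.

\subsection{From Networks to Surjections}

The proof in \cite{Bj18} begins by citing completeness for serial relational models. Given such a model, with relations $R_{\pi}$, a \emph{network} is a labelling of all finite sequences of programs by states that respects the relations. Networks become the points of a new model, programs act on them by shifting, and the networks with root $x$ form a cell $U_{x}$ of a partition that generates the topology. One then needs to know that each state is the root of a network, and that when $xR_{\pi}y$, each network rooted at $y$ is the $\pi$-shift of one rooted at $x$. These facts, left implicit in \cite{Bj18}, come from building networks recursively and grafting them together. Finally, an induction on formulas, additional to the one that proves relational completeness, transfers truth between the two models.

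We keep two of Bjorndahl's ideas: the partition topology, and the equation
$$f_{\pi}(U_{x}) = \bigcup \{U_{y} : xR_{\pi}y\},$$
which he uses to check openness \cite[Appendix A.3]{Bj18}. Our observation is that this equation can serve as the entire specification of $f_{\pi}$, and can be satisfied by counting. That removes the networks, their existence and grafting properties, the intermediate relational model, and the second induction.

The other ingredients are familiar. Maximal consistent sets and Lemma \ref{lem:con} belong to the standard canonical model method \cite[Chapter 4]{BRV01}. Copying points until the relevant sets have the same infinite cardinality is a known device in the study of fusions of modal logics \cite{BLSW02,KSW26}. W\'ang and {\AA}gotnes \cite{WA20} likewise simplify completeness proofs, for logics with intersection, by replacing model transformations with a direct construction.

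\section{Axiomatization and Completeness} \label{sec:ax}

Let $\SPDL$ be the system in Table \ref{tbl}.\footnote{The scheme (Dual) is tacit in \cite{Bj18}. It is needed when $\dia{\pi}$ is primitive, even for relational completeness; see Appendix \ref{app:dual}.} A set of formulas is \emph{consistent} if no finite conjunction of its members has a provable negation. We use the following propositional facts. Every consistent set extends to a maximal consistent set (Lindenbaum's lemma). A maximal consistent set contains all theorems, is closed under (MP), contains $\lnot\phi$ iff it omits $\phi$, and contains $\phi \land \psi$ iff it contains both conjuncts.

\begin{table}[h]
\caption{The system $\SPDL$} \label{tbl}
\centering
\begin{tabular}{l@{\qquad}l}
\toprule
(CPL) & every instance of a propositional tautology\\
(Dual) & $\dia{\pi}\phi \leftrightarrow \lnot[\pi]\lnot\phi$\\
(K) & $[\pi](\phi \to \psi) \to ([\pi]\phi \to [\pi]\psi)$\\
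(D) & $[\pi]\phi \to \dia{\pi}\phi$\\
(MP) & infer $\psi$ from $\phi$ and $\phi \to \psi$\\
(Nec) & infer $[\pi]\phi$ from $\phi$\\
\bottomrule
\end{tabular}
\end{table}

For a maximal consistent set $\Gamma$, put $\Gamma_{\pi} = \{\psi : [\pi]\psi \in \Gamma\}$.

\begin{lemma} \label{lem:con}
The set $\Gamma_{\pi} \cup \{\phi\}$ is consistent iff $\dia{\pi}\phi \in \Gamma$. In particular, $\Gamma_{\pi}$ is consistent.
\end{lemma}

\begin{proof}
The set $\Gamma_{\pi}$ contains all theorems by (Nec), and is closed under (MP) by (K). Hence $\Gamma_{\pi} \cup \{\phi\}$ is inconsistent iff $\lnot\phi \in \Gamma_{\pi}$, that is, iff $[\pi]\lnot\phi \in \Gamma$. By (Dual), this holds iff $\dia{\pi}\phi \notin \Gamma$. For the last claim take $\phi = \top$, since (Nec) and (D) prove $\dia{\pi}\top$. \qed
\end{proof}

\begin{theorem}[{\cite[Theorem 2]{Bj18}}] \label{thm:main}
The system $\SPDL$ is sound and complete for $\LPDL$ over the class of all dynamic topological models. In fact, there is a single open model in which every consistent set of formulas is satisfied at some point.
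\end{theorem}

\begin{proof}
\textit{Soundness.} The Boolean clauses take care of (CPL), (MP) and (Dual). The operator $A \mapsto \intr(f_{\pi}^{-1}(A))$ fixes $X$ and preserves binary intersections, hence also inclusions; this gives (Nec) and (K). The inclusion of interior in closure gives (D).

\smallskip\noindent
\textit{The model.} Let $W$ be the set of maximal consistent sets, which is nonempty by soundness. Let $X = W \times \RR$, and take as open sets the sets $S \times \RR$ with $S \subseteq W$. Thus the open sets, and equally the closed sets, are the unions of \emph{cells} $\{\Gamma\} \times \RR$. Each set of formulas $\Sigma$ determines an open set
$$U(\Sigma) = \{(\Gamma,r) \in X : \Sigma \subseteq \Gamma\},$$
which by Lindenbaum's lemma is nonempty iff $\Sigma$ is consistent. For $\Gamma \in W$, the set $U(\Gamma)$ is just the cell $\{\Gamma\} \times \RR$. Write $U(\phi)$ for $U(\{\phi\})$, and set $v(p) = U(p)$.

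Since the language is countable, $|W| \leq |\RR|$, so every cell has the cardinality of the whole space $X$. A cell can therefore be mapped onto any nonempty subset of $X$, and $U(\Gamma_{\pi})$ is nonempty by Lemma \ref{lem:con}. Choosing a surjection on each cell separately, we obtain $f_{\pi}: X \to X$ with
\begin{equation} \label{eq:onto}
f_{\pi}(U(\Gamma)) = U(\Gamma_{\pi}) \quad\text{for all } \Gamma \in W.
\end{equation}
This function is open, because the image of each cell is open.

\smallskip\noindent
\textit{Truth.} For every formula $\phi$, the set $\dia{\pi}U(\phi)$ is closed, and so is a union of cells. Therefore
\begin{align*}
(\Gamma,r) \in \dia{\pi}U(\phi)
&\quad\text{iff}\quad U(\Gamma) \text{ meets } \dia{\pi}U(\phi)\\
&\quad\text{iff}\quad U(\Gamma_{\pi}) \text{ meets } U(\phi) && \text{by (\ref{eq:meet}) and (\ref{eq:onto})}\\
&\quad\text{iff}\quad \Gamma_{\pi} \cup \{\phi\} \text{ is consistent}\\
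&\quad\text{iff}\quad \dia{\pi}\phi \in \Gamma && \text{by Lemma \ref{lem:con}.}
\end{align*}
In other words,
\begin{equation} \label{eq:step}
\dia{\pi}U(\phi) = U(\dia{\pi}\phi) \quad\text{for all } \phi.
\end{equation}
Induction on $\phi$ now gives $\val{\phi} = U(\phi)$: the atomic case is the definition of $v$, the Boolean cases are the properties of maximal consistent sets listed above, and the modal case is (\ref{eq:step}).

So a consistent set $\Sigma$ is satisfied at every point of the nonempty set $U(\Sigma)$. If $\phi$ is not a theorem, taking $\Sigma = \{\lnot\phi\}$ refutes it. \qed
\end{proof}

Intuitively, $\Gamma$ is what an agent can observe at $(\Gamma,r)$, while $r$ is a hidden seed. Running a program turns the seed into a new observable state and a new seed. How it does so is irrelevant, provided that exactly the permitted pairs occur.

\section{Sequencing} \label{sec:seq}

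Suppose now that $\Pi$ is, as usual, the set of terms built from countably many \emph{basic} programs by the operation $\pi_{1};\pi_{2}$. A model \defin{respects sequencing} if $f_{\pi_{1};\pi_{2}} = f_{\pi_{2}} \circ f_{\pi_{1}}$ for all $\pi_{1},\pi_{2} \in \Pi$. This is the interpretation adopted in \cite{Bj18}, and the corresponding scheme is
$$\text{(Seq)} \qquad \dia{\pi_{1};\pi_{2}}\phi \leftrightarrow \dia{\pi_{1}}\dia{\pi_{2}}\phi.$$
Its soundness for open models is \cite[Lemma 1]{Bj18}; we give the argument in terms of (\ref{eq:meet}).

\begin{lemma} \label{lem:seq}
In an open model that respects sequencing, $\dia{\pi_{1};\pi_{2}}A = \dia{\pi_{1}}\dia{\pi_{2}}A$ for every $A \subseteq X$.
\end{lemma}

\begin{proof}
If $U$ is open then so is $f_{\pi_{1}}(U)$. By (\ref{eq:meet}), each side of the equation therefore meets $U$ iff $f_{\pi_{2}}(f_{\pi_{1}}(U))$ meets $A$. Two closed sets that meet the same open sets are equal, since each misses the complement of the other. \qed
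\end{proof}

\begin{theorem}[{\cite[Theorem 3]{Bj18}}] \label{thm:seq}
Let $\Pi$ be the set of terms built from countably many basic programs by sequencing. Then $\SPDL + \mathrm{(Seq)}$ is sound and complete for $\LPDL$ over the class of open dynamic topological models that respect sequencing. In fact, there is a single such model in which every set consistent in this system is satisfied at some point.
\end{theorem}

\begin{proof}
Soundness follows from Lemma \ref{lem:seq} and the soundness argument above.

For completeness, read ``consistent'' as referring to the extended system; the proof of Lemma \ref{lem:con} is unchanged. Define $X$ and $v$ as before. Choose $f_{\pi}$ satisfying (\ref{eq:onto}) for basic $\pi$ only, and recursively set $f_{\pi_{1};\pi_{2}} = f_{\pi_{2}} \circ f_{\pi_{1}}$. This model respects sequencing, and it is open because composites of open functions are open.

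Equation (\ref{eq:step}) holds for basic programs exactly as before. If it holds for $\pi_{1}$ and $\pi_{2}$, then
$$\dia{\pi_{1};\pi_{2}}U(\phi) = \dia{\pi_{1}}\dia{\pi_{2}}U(\phi) = U(\dia{\pi_{1}}\dia{\pi_{2}}\phi) = U(\dia{\pi_{1};\pi_{2}}\phi),$$
by Lemma \ref{lem:seq}, the hypothesis, and (Seq), respectively. Thus (\ref{eq:step}) holds for all programs, and the proof ends as in Theorem \ref{thm:main}. \qed
\end{proof}

\section{Future Work} \label{sec:fut}

Both theorems rest on one observation: the language constrains only the images of open sets, and on large cells any nonempty image can be realized. Does this freedom help with nondeterministic union and iteration, whose interpretation is raised as a question in \cite{Bj18}? One can certainly map a cell $U$ of our model onto $f_{\pi_{1}}(U) \cup f_{\pi_{2}}(U)$. But is there a natural class of spaces on which such a map can be obtained canonically from $f_{\pi_{1}}$ and $f_{\pi_{2}}$? We do not address these questions here.

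\appendix

\section{Proofs and Details} \label{app}

\subsection{Duality} \label{app:dual}

Including (Dual) does not weaken the result, since without it the system is incomplete for both the relational and the topological semantics. To see this, assign truth values to formulas as follows. Primitive propositions are false and the Boolean connectives are classical. The formula $\dia{\pi}\phi$ is true if $\phi$ is a primitive proposition, and otherwise has the value of $\phi$. Then $[\pi]\phi$ always has the value of $\phi$, so all the other axioms in Table \ref{tbl} are true and both rules preserve truth. Yet the valid formula $\dia{\pi}p \to \dia{\pi}\lnot\lnot p$ is false.

\subsection{Sequencing} \label{app:seq}

The network model of \cite{Bj18}, as defined there, need not respect sequencing. Take a relational model with two states in which every relation is universal, so that every labelling $\alpha$ is a network. The root of $f_{a;b}(\alpha)$ carries the label of the one-term sequence $(a;b)$, whereas the root of $f_{b}(f_{a}(\alpha))$ carries the label of the two-term sequence $(a,b)$. These labels can differ. Our construction avoids the problem by making choices for basic programs only.

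It also matters that programs are terms: Theorem \ref{thm:seq} can fail if $\Pi$ is an arbitrary set with a binary operation. Let $\Pi = \{\pi\}$ with $\pi;\pi = \pi$. In a model that respects sequencing, every point in the range of $f_{\pi}$ is fixed by $f_{\pi}$, and so satisfies $[\pi]p \to p$. Hence $[\pi]([\pi]p \to p)$ is valid. But it is not provable. The relational frame $(\mathbb{Q},<)$ is serial, transitive and dense, so it validates $\SPDL + \mathrm{(Seq)}$, and it refutes this formula at $0$ when $v(p) = \{q : q > 1\}$.

\subsection{Model transformation} \label{app:tra}

Although we did not need it, counting also yields a truth-preserving transformation like that of \cite[Proposition 2]{Bj18}. Here $\Pi$ is again a set without operations. A \emph{serial relational model} $M = (W,(R_{\pi})_{\pi \in \Pi},v)$ assigns to each $w \in W$ nonempty sets $R_{\pi}(w) \subseteq W$, and $\dia{\pi}\phi$ holds at $w$ iff $R_{\pi}(w)$ meets $\val{\phi}_{M}$.

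\begin{proposition}
Let $M$ be a serial relational model and let $I$ be an infinite set with $|I| \geq |W|$. There is an open dynamic topological model on $W \times I$ in which $\val{\phi} = \val{\phi}_{M} \times I$ for every $\phi \in \LPDL$.
\end{proposition}

\begin{proof}
Take as open sets the sets $S \times I$ with $S \subseteq W$, and interpret $p$ by $v(p) \times I$. Since $0 < |R_{\pi}(w) \times I| \leq |I|$, we can let $f_{\pi}$ map each cell $\{w\} \times I$ onto $R_{\pi}(w) \times I$. These functions are open. Closed sets are unions of cells, so by (\ref{eq:meet}) we have $(w,i) \in \dia{\pi}(S \times I)$ iff $R_{\pi}(w)$ meets $S$. This is the modal step of an induction on $\phi$ whose other steps are immediate. \qed
\end{proof}

\end{document}
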